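# Price and noise under inside information: the semimartingales that an optimal portfolio preserves

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the logarithmic portfolio problem of an insider is solvable, the price is a semimartingale in her filtration. We determine which other processes must be. For a finite-dimensional semimartingale $X$, a process is a semimartingale in every enlargement in which $X$ is one if and only if it is a locally bounded stochastic integral of $X$ plus a process of finite variation. Enlargements may use independent randomization. When $X$ is a local martingale, we find the corresponding integrands for the enlargements that keep it a local martingale, and for those that keep the market viable. For a jump-diffusion with non-degenerate volatility, it follows that the Brownian motion is necessarily a semimartingale exactly when the jump part has finite variation. For a Lévy price with bounded jumps of infinite variation and interior log-optimal proportions, we construct a default time that is a function of the market noise and has a bounded intensity. The optimal portfolio exists, yet neither the Brownian nor the jump part of the price is a semimartingale.

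**Keywords:** enlargement of filtrations, semimartingale, optimal portfolio, default time, Lévy–Itô decomposition.

## 1. Introduction

This paper studies what the existence of an optimal portfolio reveals about the noise driving a market. The return $X$ of the risky asset is driven by a Brownian motion $W$ and a compensated Poisson random measure $\tilde N$, with filtration $\mathbb F$. An agent has the larger information flow $\mathbb G$, obtained for instance by observing a default time. She cannot trade the two noises separately. If her portfolio problem is well posed, must each of them be a $\mathbb G$-semimartingale? More generally, which processes must be?

Earlier work mostly concerns the price. In [3] the existence of an optimal portfolio is shown to make the Brownian motion of a continuous market a semimartingale. In [2, 14] the semimartingale property of the price is derived from finite utility. In [12] it is derived, for nonnegative prices, from the absence of arbitrage of the first kind, and [11] extends this to general sets of wealth processes. The approach of [3] is carried over to Lévy markets in [4]. Salmerón, Di Nunno and D'Auria [18] add a default time, and conclude from the existence of a local optimum that $W$ and $\tilde N$ are both semimartingales in the progressive enlargement. Both parts of a Lévy process are known to survive the enlargement by its terminal value [6].

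Jeulin and Yor [9] showed that $W$ can remain a semimartingale while some of its stochastic integrals do not. Jeulin [8] gave a criterion for this in a fixed enlargement. The stability of viability under given types of enlargement is studied in [1].

We fix the price and let the enlargement vary. Call a process *forced* if it is a semimartingale in every enlargement in which $X$ behaves well. Theorem 2.3 says that the forced processes are exactly those of the form
$$h\cdot X+\text{finite variation}.$$
The class of integrands depends on what is required of $X$.

- If a semimartingale $X$ is to remain a semimartingale, $h$ is locally bounded.
- If a local martingale $X$ with jumps larger than $-1$ is to remain a viable market, $h$ is a locally bounded multiple of a difference of two portfolios.
- If a local martingale $X$ is to remain a local martingale, $h$ is any integrand for which $h\cdot X$ is a local martingale.

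No further assumption is made on the filtration or on the jumps. Enlargements are allowed to use independent randomization. Corollary 4.2 shows that default times with an intensity already detect every obstruction, except one located at time zero.

The results cited above show that prices and wealth processes are forced. Our theorem is the converse, and to our knowledge it is new. It resembles the optional decomposition theorem [13], with enlargements in place of martingale measures. An equivalent change of measure, however, never destroys a semimartingale.

For the model of [18] the answer to our first question is negative. With non-degenerate volatility, $W$ is forced if and only if the jumps of the price have finite variation (Corollary 5.1). Theorem 5.3 gives a counterexample with constant coefficients, in which the default time is $\mathcal F_T$-measurable and no randomization is used. The agent learns something about the small jumps and something about $W$, and the two drifts cancel in the price. Each of them has infinite variation, and the Blumenthal–Getoor index gives the exact worst-case roughness. Hence the conclusion of [18] needs an additional hypothesis; see Remark 5.4.

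The proofs use Riesz products, Girsanov's theorem in the manner of Jacod [5], and pointwise convex optimization of the characteristics in the manner of [10].

Section 2 gives the model and the main theorem. Section 3 constructs enlargements with a prescribed drift. Section 4 proves the theorem and treats default times. Section 5 deals with Brownian and Poisson noise, and Section 6 concludes. A selection lemma is proved in Appendix A.

## 2. A market model with inside information

Fix a horizon $T<\infty$ and a space $(\Omega,\mathcal F,\mathbb F,P)$ satisfying the usual conditions. An *enlargement* is a filtration $\mathbb G\supset\mathbb F$ satisfying the usual conditions, on $\Omega$ or on an extension of it. Notions with no filtration specified refer to $\mathbb F$. We use the notation of [7]: $h\cdot X$ is a stochastic integral, $f*J$ an integral against a random measure, $\mathcal E$ the stochastic exponential and $Y^s$ a stopped process.

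We use the following standard facts [7, 16] without further mention.

- An $\mathbb F$-adapted $\mathbb G$-semimartingale is an $\mathbb F$-semimartingale.
- Its quadratic variation and its integrals of locally bounded $\mathbb F$-predictable processes are the same in both filtrations.
- A finite càdlàg predictable process starting at zero is locally bounded.

Let $X$ be an $\mathbb R^d$-valued semimartingale with $X_0=0$. When $\Delta X^j>-1$ for all $j$, we regard it as the vector of discounted returns.

**Definition 2.1.** Suppose that $X$ is a $\mathbb G$-semimartingale. A *portfolio* $\pi\in\mathcal A(\mathbb G)$ is a $\mathbb G$-predictable $X$-integrable process with $\pi^\top\Delta X>-1$. Its wealth is $V^\pi=\mathcal E(\pi\cdot X)$. The market is *viable in* $\mathbb G$ if $X$ is a $\mathbb G$-semimartingale and there is $\pi^*\in\mathcal A(\mathbb G)$ such that $V^\pi/V^{\pi^*}$ is a $\mathbb G$-supermartingale for every $\pi\in\mathcal A(\mathbb G)$.

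By [10, Theorem 4.12], such a numéraire portfolio $\pi^*$ exists if and only if $\{V_T^\pi:\pi\in\mathcal A(\mathbb G)\}$ is bounded in probability. By Jensen's inequality, it attains
$$\mathbb V(\mathbb G):=\sup_{\pi\in\mathcal A(\mathbb G)}E[\log V^\pi_T]$$
whenever this value is finite.

**Definition 2.2.** We consider three cases.

| Case | Assumption on $X$ in $\mathbb F$ | Property of $\mathbb G$ | Integrands $h$ |
|---|---|---|---|
| (S) | semimartingale | $X$ is a $\mathbb G$-semimartingale | predictable and locally bounded |
| (V) | local martingale, $\Delta X^j>-1$ | the market is viable in $\mathbb G$ | $k(\pi^1-\pi^2)$, with $\pi^1,\pi^2\in\mathcal A(\mathbb F)$ and $k$ real, predictable and locally bounded |
| (M) | local martingale | $X$ is a $\mathbb G$-local martingale | predictable, with $h\cdot X$ a local martingale |

In each case, a real càdlàg adapted process $Y$ is *forced* if it is a semimartingale in every enlargement with the stated property.

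**Theorem 2.3.** *In each of the cases (S), (V) and (M), the process $Y$ is forced if and only if*
$$Y=h\cdot X+B, \tag{2.1}$$
*where $h$ belongs to the corresponding class of integrands and $B$ is adapted and of finite variation.*

*In case (V), if (2.1) fails, then for every $\varepsilon>0$ there is a viable enlargement $\mathbb G$ with $\mathbb V(\mathbb G)\le\varepsilon$ in which $Y$ is not a semimartingale.*

**Remark 2.4.** Both sides of the equivalence in case (V) are invariant under an equivalent change of probability. The equivalence therefore holds in every market with an equivalent local martingale measure.

The three classes differ. For a Brownian motion, (V) and (M) both give all integrands with $\int_0^Th_t^2dt<\infty$, which is more than (S). For a one-dimensional Lévy martingale with jumps of both signs, portfolios are bounded, so (V) agrees with (S) and gives less than (M).

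## 3. Enlargements with a prescribed drift

In this section $Z=(X,Y)$ is an $\mathbb R^{d+1}$-valued local martingale with $Z_0=0$. We write $z=(x,y)$. Let $J$ be the jump measure of $Z$ and $J^p$ its compensator. By [7, II.2.9] there is a predictable increasing process $A$, with $A_0=0$ and $A_T\le1$, such that
$$\langle Z^c,Z^c\rangle=c\cdot A,\qquad J^p(dt,dz)=F_t(dz)\,dA_t .$$
The process $\operatorname{tr}c_t+\int(|z|^2\wedge|z|)F_t(dz)$ is a.s. $dA$-integrable. We choose versions for which it is finite everywhere, and for which $c_t=0$ and $\int|z|F_t(dz)<\infty$ on $\{\Delta A>0\}$. "Almost everywhere" refers to $P\otimes A$.

Let $\varphi(x)=x^2/2$ for $|x|\le1$, and $\varphi(x)=|x|-1/2$ otherwise. Put
$$\Phi_t(u)=\tfrac12u^\top c_tu+\int\varphi(u^\top z)F_t(dz),\qquad u\in\mathbb R^{d+1}.$$
This function is finite, even, convex and continuously differentiable, with
$$\nabla\Phi_t(u)=c_tu+\int z\,\varphi'(u^\top z)F_t(dz).$$
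We show that these gradients are drifts of $Z$ in suitable enlargements.

### 3.1. Revealing a sequence of signs

Let $D_1,D_2,\dots$ be disjoint predictable sets. Let $\zeta^i$ be martingales with $\zeta^i=1_{D_i}\cdot\zeta^i$ and $|\zeta^i|\le1/2$. On an extension of $\Omega$, take signs $\eta_i\in\{-1,1\}$ that are conditionally independent given $\mathcal F$, with $E[\eta_i\mid\mathcal F]=\zeta^i_T$. Let $\mathbb K$ be the usual augmentation of $\mathcal F_t\vee\sigma(\eta_i:i\ge1)$.

**Lemma 3.1.**

*(a) A local martingale $M$ with $M_0=0$ is a $\mathbb K$-semimartingale if and only if*
$$\sum_i\int_0^T|d\langle M,\zeta^i\rangle|<\infty\quad\text{a.s.} \tag{3.1}$$
*In that case $M-\sum_iB^i$ is a $\mathbb K$-local martingale, where*
$$B^i=\frac{\eta_i}{1+\eta_i\zeta^i_-}\cdot\langle M,\zeta^i\rangle .$$

*(b) For every nonnegative $\mathbb K$-predictable function $f(t,z)$, we have $E[f*J_T]\ge\frac13E[f*J^p_T]$.*

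*Proof.* The predictable brackets exist because the $\zeta^i$ are bounded. For $e\in\{-1,1\}^n$, let $G_e=\{(\eta_1,\dots,\eta_n)=e\}$. Since $[\zeta^i,\zeta^j]=0$ for $i\ne j$, the product below is a bounded martingale. Hence
$$q_t:=P(G_e\mid\mathcal F_t)=2^{-n}\prod_{i\le n}(1+e_i\zeta^i_t),\qquad 
\frac{dq}{q_-}=\sum_{i\le n}\frac{e_i\,d\zeta^i}{1+e_i\zeta^i_-}. \tag{3.2}$$

(a) Apply Girsanov's theorem [7, III.3.11] under each $P(\cdot\mid G_e)$. It shows that $M^{(n)}=M-\sum_{i\le n}B^i$ is a local martingale in $\mathbb F\vee\sigma(\eta_1,\dots,\eta_n)$. The variation of $B^i$ lies between $2/3$ and $2$ times that of $\langle M,\zeta^i\rangle$.

Assume (3.1). After stopping at $\mathbb F$-stopping times, we may suppose that $\sup_t|M_t|$ is integrable and that the sum in (3.1) is bounded. The $M^{(n)}$ are then martingales dominated by one integrable variable. For $s<t$, $G\in\mathcal F_s\vee\sigma(\eta_1,\dots,\eta_m)$ and $n\ge m$,
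$$E\big[1_G(M^{(n)}_t-M^{(n)}_s)\big]=0 .$$
Let $n\to\infty$. A monotone class argument and right-continuity show that $M-\sum_iB^i$ is a $\mathbb K$-martingale.

Conversely, let $M$ be a $\mathbb K$-semimartingale. It is special, since its supremum process is locally integrable. Let $B$ be its predictable part of finite variation. The local martingale $1_{D_i}\cdot M$ satisfies (3.1), with only one nonzero term. The first part and uniqueness of the canonical decomposition give $1_{D_i}\cdot B=B^i$. As the $D_i$ are disjoint, (3.1) follows.

(b) At most one $\zeta^i$ jumps at any time, so $q\ge q_-/3$. For nonnegative $\mathbb F$-predictable $f$,
$$E[1_{G_e}f*J_T]=E[(qf)*J_T]\ge\tfrac13E[(q_-f)*J^p_T]=\tfrac13E[1_{G_e}f*J_T^p].$$
On $(0,T]$, up to evanescent sets, the $\mathbb K$-predictable $\sigma$-field is generated by the $\mathbb F$-predictable sets and the $G_e$. Both measures are $\sigma$-finite on the $\mathbb F$-predictable $\sigma$-field of $(\omega,t,z)$. The inequality therefore extends by a monotone class argument. ∎

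### 3.2. Realizing a gradient as a drift

**Proposition 3.2.** *Let $u$ and $r$ be predictable processes with values in $\mathbb R^{d+1}$ and $[0,1]$, and put $v=r\nabla\Phi(u)$. There are an enlargement $\mathbb K$ as in Lemma 3.1 and a $\mathbb K$-predictable process $\gamma$ with $|\gamma|\le1/3$ such that, for each $j$,*
$$Z^j\text{ is a }\mathbb K\text{-semimartingale}\iff\int_0^T|v^j|\,dA<\infty\ \text{ a.s.}$$
*In that case $Z^j-(\gamma v^j)\cdot A$ is a $\mathbb K$-local martingale. If $r=0$ on $[0,s]$, the signs $\eta_i$ are independent, fair, and independent of $\mathcal F_s$.*

*Proof.* For $n\ge1$, let $E_n=\{n-1\le|u|<n\}$ and
$$L^n=(1_{E_n}ru)\cdot Z^c+\big(1_{E_n}r\,\varphi'(u^\top z)\big)*(J-J^p).$$
The second integrand is bounded by $1\wedge n|z|$. So $L^n$ is a local martingale with $|\Delta L^n|\le2$, and
$$\langle Z,L^n\rangle=(1_{E_n}v)\cdot A .$$
Here the compensating jumps of $L^n$ at predictable times contribute nothing, because $\Delta Z$ has predictable projection zero.

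Set $S_{n,0}=0$ and
$$S_{n,l+1}=\inf\{t>S_{n,l}:|L^n_t-L^n_{S_{n,l}}|\ge1\}\wedge T .$$
These times reach $T$ after finitely many steps. Enumerate the sets $E_n\,\cap\,]\!]S_{n,l},S_{n,l+1}]\!]$ as $D_1,D_2,\dots$. They partition $\Omega\times(0,T]$. For the set $D_i$ with indices $(n,l)$, put $\zeta^i=\frac161_{D_i}\cdot L^n$. Then $|\zeta^i|\le1/2$ and $\langle Z,\zeta^i\rangle=\frac16(1_{D_i}v)\cdot A$. Lemma 3.1 gives the result with
$$\gamma=\sum_i\frac{1_{D_i}\eta_i}{6(1+\eta_i\zeta^i_-)}.$$
The last assertion follows from (3.2), since $\zeta^i_s=0$ for all $i$. ∎

## 4. Characterization of the forced processes

### 4.1. A dual problem

We keep the notation of Section 3. The plan is to minimize, at each $(\omega,t)$, the variation of $Y-h\cdot X$ plus a penalty on $h$. If the minimal cost is integrable, we obtain (2.1). Otherwise the dual optimizer supplies a drift for Proposition 3.2.

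As $n\uparrow\infty$, convexity and monotone convergence give
$$\frac1n\Phi_t(nu)\ \uparrow\ \ell_t(u):=
\begin{cases}\int|u^\top z|F_t(dz),&u^\top c_tu=0,\\ +\infty,&\text{otherwise.}\end{cases}$$
The set $\mathcal N_t=\{h\in\mathbb R^d:\Phi_t(h,0)=0\}$ is a linear space, and $\Phi_t$ is invariant under translations by $\mathcal N_t\times\{0\}$. On $\mathcal N_t^\perp$ the convex function $\Phi_t(\cdot,0)$ vanishes only at zero, so it is coercive there. Let $\Pi_t$ be the orthogonal projection onto $\mathcal N_t^\perp$.

A *penalty* is a predictable normal integrand $\psi_t:\mathbb R^d\to[0,\infty]$ that is convex and satisfies $\psi_t(0)=0$ and $\psi_t(\Pi_th)\le\psi_t(h)$. We write $\psi_t^*$ for its convex conjugate.

All functions minimized below are normal integrands [17, Chapter 14]. Their infima are therefore predictable, and minimizers can be chosen predictable [17, Theorem 14.37].

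**Proposition 4.1.** *For every penalty $\psi$, at least one of the following holds.*

*(I) There are a predictable $h$ and a locally bounded predictable $\mathbb N$-valued $K$ such that $h\cdot X$ is a local martingale, $Y-h\cdot X$ has finite variation, and $\int_0^T\psi(2^{-K}h)\,dA<\infty$ a.s.*

*(II) There are $u$ and $r$ as in Proposition 3.2 such that $(b,a):=r\nabla\Phi(u)\in\mathbb R^d\times\mathbb R$ satisfies*
$$\int_0^T\psi^*(b)\,dA\le1\ \text{ a.s.},\qquad P\Big(\int_0^T|a|\,dA=\infty\Big)>0 .$$

*If $Y=0$ on $[0,s]$, then $r$ can be taken to vanish on $[0,s]$ in (II).*

*Proof.* **Step 1: the pointwise problem.** Fix $(\omega,t)$. For $k,n\ge1$, put $\psi_k(h)=2^k\psi(2^{-k}h)$ and
$$f^{k,n}(h)=\tfrac1n\Phi(-nh,n)+\psi_k(h),\qquad f^k(h)=\ell(-h,1)+\psi_k(h).$$
These functions are lower semicontinuous, and they do not increase when $h$ is replaced by $\Pi h$. They are coercive on $\mathcal N^\perp$, because
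$$2\Phi(h/2,0)\le\Phi(-h,1)+\Phi(0,1).$$
So their minima $g^{k,n}$ and $g^k\in[0,\infty]$ are attained. Since $f^{k,n}\uparrow f^k$ and the sublevel sets in $\mathcal N^\perp$ are compact, $g^{k,n}\uparrow g^k$. By convexity of $\psi$, the sequence $g^k$ is decreasing in $k$. On $\{\Delta A>0\}$ we have $g^k\le\ell(0,1)<\infty$.

Let $h$ minimize $f^{k,n}$, and put $(b_0,a_0)=\nabla\Phi(-nh,n)$. The first order condition is $b_0\in\partial\psi_k(h)$. As $\psi_k^*=2^k\psi^*$, it reads
$$2^k\psi^*(b_0)=b_0^\top h-\psi_k(h).$$
Convexity and $\Phi(0)=0$ give $\frac1n\Phi(-nh,n)\le a_0-b_0^\top h$. Adding the two relations, we obtain
$$g^{k,n}+2^k\psi^*(b_0)\le a_0 . \tag{4.1}$$

**Step 2: an alternative.** Lemma A.1 applies to $(g^k)$ and gives one of the following.

- (i) There is a locally bounded predictable $\mathbb N$-valued $K$ with $\int_0^Tg^K\,dA<\infty$ a.s.
- (ii) There are a predictable $\mathbb N$-valued $K$ and a finite predictable $w$ such that $0\le w\le g^K$, $\int_0^T2^{-K}w\,dA\le2$ and $P(\int_0^Tw\,dA=\infty)>0$.

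**Step 3: (i) implies (I).** Let $h$ minimize $f^K$, and put $u=(-h,1)$. The required bound on $\psi(2^{-K}h)$ holds. Moreover $u^\top cu=0$ almost everywhere, and $|u^\top z|*J^p$ is finite. Thus $\sum_{s\le\cdot}|u_s^\top\Delta Z_s|$ is locally integrable, and it dominates $(\int u^\top d[Z]\,u)^{1/2}$.

It follows that $u\cdot Z$ exists as a purely discontinuous local martingale. It is the compensated sum of its jumps, so it has finite variation. By linearity, $h\cdot X=Y-u\cdot Z$ is a local martingale.

**Step 4: (ii) implies (II).** At each $(\omega,t)$, let $n$ be the least integer with $g^{K,n}\ge w/2$. Let $h$ minimize $f^{K,n}$, and put $u=(-nh,n)$ and $(b_0,a_0)=\nabla\Phi(u)$. Since $\psi^*\ge0$, inequality (4.1) gives $a_0\ge w/2$.

Take $r=w/(2a_0)$, with $0/0=0$. Then $a=w/2$. Since $\psi^*(0)=0$, convexity and (4.1) give
$$\psi^*(b)\le r\,\psi^*(b_0)\le2^{-K}ra_0=2^{-K}w/2 .$$
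This proves (II).

If $Y=0$ on $[0,s]$, then $\ell(0,1)=0$ almost everywhere on $[0,s]$. So $g^k$, $w$ and $r$ vanish there. ∎

### 4.2. Proof of Theorem 2.3

*Sufficiency.* Case (S) is standard.

In case (M), the process $(\int h^\top d[X]\,h)^{1/2}$ is locally integrable and does not depend on the filtration. So $h\cdot X$ also exists as a $\mathbb G$-local martingale. The two integrals agree, since both are limits of $(h1_{\{|h|\le n\}})\cdot X$.

In case (V), let $\pi^*$ be the numéraire portfolio in $\mathbb G$, and let $\pi\in\mathcal A(\mathbb F)$. The truncations $\pi^n=\pi1_{\{|\pi|\le n\}}$ belong to $\mathcal A(\mathbb G)$, and $V^{\pi^n}_t\to V_t^\pi$ in probability. By Fatou's lemma, $V^\pi/V^{\pi^*}$ is a $\mathbb G$-supermartingale. Hence $V^\pi$ and $\pi\cdot X=(1/V_-^\pi)\cdot V^\pi$ are $\mathbb G$-semimartingales. The same is then true of $k\cdot(\pi^1\cdot X-\pi^2\cdot X)$.

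*Necessity.* The enlargement $\mathbb G=\mathbb F$ has the required property in each case, and $\mathbb V(\mathbb F)=0$ in case (V). So we may assume that $Y$ is a semimartingale. Subtracting processes of finite variation from $Y$, and from $X$ in case (S), we may assume that $Z=(X,Y)$ is a local martingale starting at zero.

For each case we choose a penalty for which (I) gives (2.1). Under (II), we check that the enlargement $\mathbb K$ of Proposition 3.2 has the required property. This suffices, because (II) implies that $Y$ is not a $\mathbb K$-semimartingale.

**Case (S).** Let $\psi(h)=0$ for $|h|\le1$ and $\psi(h)=\infty$ otherwise, so that $\psi^*(b)=|b|$. Under (I), $|h|\le2^K$ almost everywhere, so $h$ has a locally bounded version. Under (II), $\int_0^T|b|\,dA\le1$, so $X$ is a $\mathbb K$-semimartingale.

**Case (M).** Let $\psi=0$, so that $\psi^*(b)=\infty$ for $b\neq0$. Then (I) is (2.1). Under (II), $b=0$ almost everywhere, so $X$ is a $\mathbb K$-local martingale.

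**Case (V).** Consider the closed convex set $C_t=\{h:h^\top x\ge-1\ \ F_t\text{-a.e.}\}$, and put
$$\psi_t(h)=\inf\{\Phi_t(h^1,0)+\Phi_t(h^2,0):\ h^1,h^2\in C_t,\ h^1-h^2=h\}.$$
Both $C_t$ and $\Phi_t(\cdot,0)$ are invariant under translations by $\mathcal N_t$, and $\Phi_t(\cdot,0)$ is coercive on $\mathcal N_t^\perp$. So the infimum is attained when it is finite, and $\psi_t$ is lower semicontinuous. Thus $\psi$ is a penalty, by [17, Proposition 14.47]. For $h\in C_t$ we have $\psi_t(\pm h)\le\Phi_t(h,0)$, and hence
$$|h^\top b|\le\Phi_t(h,0)+\psi_t^*(b). \tag{4.2}$$

Under (I), write $2^{-K}h=h^1-h^2$, with predictable $h^i\in C$ such that $\int_0^T\Phi(h^i,0)\,dA<\infty$. The last condition makes $h^i$ integrable with respect to $X$. The condition $h^i\in C$ gives $(h^i)^\top\Delta X\ge-1$. So $\pi^i=h^i/2$ are portfolios, and $h=2^{K+1}(\pi^1-\pi^2)$.

Under (II), fix $0<\varepsilon\le1/2$ and apply Proposition 3.2 with $\varepsilon r$ in place of $r$. The coordinate vectors lie in $C$, so (4.2) gives $\int_0^T|b|\,dA<\infty$. Therefore
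$$X=\hat X+(\varepsilon\gamma b)\cdot A,$$
where $\hat X$ is a $\mathbb K$-local martingale.

Let $\pi\in\mathcal A(\mathbb K)$ be bounded. Lemma 3.1(b), applied to $1_{\{\pi^\top x<-1\}}$, shows that $\pi\in C$ almost everywhere. Comparing derivatives gives $x-\log(1+x)\ge\varphi(x)/2$ for real $x>-1$. Hence
$$\log V^\pi\le\pi\cdot\hat X+\tfrac\varepsilon3|\pi^\top b|\cdot A-\tfrac12[\pi\cdot X]^c-\tfrac12\varphi(\pi^\top x)*J .$$
Take a localizing sequence $R_m\le T$ along which $\pi\cdot\hat X$ is a martingale and $\Phi(\pi,0)\cdot A$ is integrable. By (4.2) and Lemma 3.1(b),
$$E[\log V^\pi_{R_m}]\le\Big(\frac\varepsilon3-\frac16\Big)E\int_0^{R_m}\Phi(\pi,0)\,dA+\frac\varepsilon3\le\varepsilon .$$

For $\delta>0$, the process $(\delta+V^\pi)/(1+\delta)$ is again the wealth of a bounded portfolio, and its logarithm is bounded below. We apply the last estimate to it and use Fatou's lemma twice, first in $m$ and then along the truncations of an arbitrary portfolio. This gives
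$$E[\log(\delta+V^\pi_T)]\le\varepsilon+\log(1+\delta)\qquad\text{for all }\pi\in\mathcal A(\mathbb K).$$
With $\delta=1$, the terminal wealths are bounded in probability, so the market is viable in $\mathbb K$. Letting $\delta\downarrow0$ gives $\mathbb V(\mathbb K)\le\varepsilon$. ∎

### 4.3. Default times

For a random time $\tau$, possibly defined on an extension, put $H_t=1_{\{\tau\le t\}}$. The *progressive enlargement* is the usual augmentation of $\mathcal F_t\vee\sigma(H_s:s\le t)$. The time *has an intensity* if the compensator of $H$ in this filtration is absolutely continuous.

**Corollary 4.2.** *Fix one of the three cases, and let $Y$ be an $\mathbb F$-semimartingale. The following are equivalent.*

1. *$Y$ is a semimartingale in every progressive enlargement by a time $\tau>0$ for which the property of that case holds.*
2. *The same is true for the times $\tau>0$ that have an intensity.*
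3. *For every $s\in(0,T)$, the process $Y-Y^s$ has the form (2.1).*

*Proof.* Clearly 1 implies 2.

Assume 3. The stopped process $Y^\tau$ is always a semimartingale in the progressive enlargement [8, Proposition (4,16)]. So is $Y-Y^s$, by Theorem 2.3. On $\{\tau\ge s\}$, the process $Y$ coincides with the semimartingale $Y^{\tau\wedge s}+(Y-Y^s)$. These events exhaust $\Omega$ as $s\downarrow0$, so 1 follows from the Bichteler–Dellacherie theorem.

Suppose that 3 fails for some $s$. Let $\mathbb K$ be the enlargement constructed above for $Y-Y^s$, with $r=0$ on $[0,s]$. Put
$$\tau=s\sum_{i\ge1}2^{-i}\,\frac{1+\eta_i}2 .$$
This time is uniform on $(0,s)$ and independent of $\mathcal F_s$. So it has intensity $1/(s-t)$ before default. Its progressive enlargement $\mathbb G$ is contained in $\mathbb K$ and equals $\mathbb K$ from time $s$ on. Hence $Y-Y^s$, and therefore $Y$, is not a $\mathbb G$-semimartingale.

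The required property passes from $\mathbb K$ to $\mathbb G$. In case (S) this is immediate. In case (M), localize $X$ by $\mathbb F$-stopping times that make its supremum integrable. In case (V), bounded $\mathbb G$-portfolios are $\mathbb K$-portfolios, and the others are limits of their truncations. So 2 fails. ∎

## 5. Brownian and Poisson noise with default risk

From now on $\mathbb F$ is generated by a Brownian motion $W$ and an independent Poisson random measure $N$ with intensity $\nu(dz)\,dt$. We write $\tilde N$ for the compensated measure.

### 5.1. When the noises are forced

**Corollary 5.1.** *Let $X=\sigma\cdot W+\theta*\tilde N$ with predictable coefficients. Suppose that $\sigma$ and $1/\sigma$ are locally bounded, that $\theta>-1$, and that $\int_0^T\!\int\theta^2\,d\nu\,dt<\infty$ a.s. In each of the three cases:*

*(a) $W$ is forced if and only if $\int_0^T\!\int|\theta|\,d\nu\,dt<\infty$ a.s.;*

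*(b) for predictable $f$ with $\int_0^T\!\int f^2\,d\nu\,dt<\infty$ a.s., the process $f*\tilde N$ is forced if and only if it has finite variation.*

*Proof.* If $W=h\cdot X+B$, the continuous martingale parts give $h\sigma=1$, $P\otimes dt$-almost everywhere. The jumps of $B$ are summable, so $|\theta|*N_T<\infty$ a.s. Given the square integrability of $\theta$, this is the stated condition. Conversely, under that condition $W-(1/\sigma)\cdot X$ has finite variation, and $X$ is a $\mathbb G$-semimartingale in all three cases.

In (b), the continuous martingale parts give $h=0$ almost everywhere. ∎

We now take constant coefficients and let the asset jump at a default time:
$$X_t=\mu t+\sigma W_t+\int_0^t\!\!\int\theta(z)\tilde N(ds,dz)+\kappa H_t . \tag{5.1}$$
This is the market of [18] with zero interest rate. We assume that $\sigma>0$, $\kappa>-1$ and $\kappa\ne0$. We also assume that $\theta>-1$ is bounded, with
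$$\int\theta^2d\nu<\infty,\qquad\int|\theta|\,d\nu=\infty .$$
Let $\beta=\inf\{p\ge1:\int|\theta|^pd\nu<\infty\}\in[1,2]$ be the Blumenthal–Getoor index.

Although $W$ is not forced, it keeps some regularity.

**Proposition 5.2.** *Let $X$ be a semimartingale in an enlargement $\mathbb G$ to which $H$ is adapted. Then $\hat W=X^c/\sigma$ is a $\mathbb G$-Brownian motion. The continuous process $\Gamma=W-\hat W$ has finite $p$-variation for every $p\in(\beta,2)$.*

*Proof.* Since $[X]^c_t=\sigma^2t$, the first assertion is Lévy's characterization. Next,
$$\sigma\Gamma=(X-X^c)-(X-\sigma W).$$
The first term is a $\mathbb G$-semimartingale. The second is an $\mathbb F$-semimartingale plus $\kappa H$. Neither semimartingale has a continuous martingale part, and the $p$-th powers of their jumps are summable. By Lépingle's theorem [15, Théorème 1], a semimartingale with these two properties has finite $p$-variation when $1<p<2$. ∎

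### 5.2. A default time that destroys both noises

Fix $T_0\in(0,T)$ and $\lambda>0$. For $j\in\{0,1\}$, assume that the classical first order equation
$$\mu-\pi\sigma^2-\int\frac{\pi\theta^2}{1+\pi\theta}\,d\nu+\frac{j\lambda\kappa}{1+\pi\kappa}=0 \tag{5.2}$$
has a solution $\pi_j$ with $\inf_z(1+\pi_j\theta(z))>0$ and $1+\pi_j\kappa>0$. By the implicit function theorem, this holds when $|\mu|$ and $\lambda$ are small.

**Theorem 5.3.** *Under these assumptions there is an $\mathcal F_T$-measurable time $\tau$, with values in $(0,T_0]\cup\{\infty\}$, whose progressive enlargement $\mathbb G$ has the following properties.*

*(a) The time $\tau$ avoids $\mathbb F$-stopping times, and $\tilde H_t=H_t-\lambda(t\wedge\tau\wedge T_0)$ is a $\mathbb G$-martingale.*

*(b) The market (5.1) is viable in $\mathbb G$. The value $\mathbb V(\mathbb G)$ is finite and is attained by*
$$\pi^*_t=\pi_11_{\{t\le\tau\wedge T_0\}}+\pi_01_{\{t>\tau\wedge T_0\}} .$$

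*(c) Neither $W$ nor $\theta*\tilde N$ is a $\mathbb G$-semimartingale. Almost surely on $\{\tau<\infty\}$, the process $\Gamma$ of Proposition 5.2 has infinite $p$-variation for $p=1$ and for every $p\in(1,\beta)$.*

*Proof.* Put $\vartheta=\theta/(1+\pi_0\theta)$ and $M^0=\sigma W+\vartheta*\tilde N$. The functions $|\vartheta|$ and $|\theta|$ are comparable. We construct a sequence of fair bits that gives a drift to $W$ and none to $M^0$, and we encode it in $\tau$.

**Step 1: a martingale orthogonal to $M^0$.** Choose $r_0\in(0,\sigma]$ with $\int_{\{|\vartheta|\le r_0\}}\vartheta^2d\nu\le\sigma^2$. Consider the sets $\Lambda=\{r<\pm\vartheta\le r_0\}$ of positive measure, where $r>0$ and the sign is fixed. Put
$$m=\nu(\Lambda),\qquad a=\frac1\sigma\int_\Lambda\vartheta\,d\nu .$$
Then $r/\sigma\le|a|/m\le1$, and $a^2\le m$ by the Cauchy–Schwarz inequality.

If $p=1$ or $1<p<\beta$, the quantity $m(|a|/m)^p$ is unbounded over these sets. For $p=1$ this follows from $\int|\vartheta|\,d\nu=\infty$. For $p>1$, a bound would give $\nu(|\vartheta|>r)=O(r^{-p})$, and hence $\beta\le p$.

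Take $T_0=t_0<t_1<\cdots\uparrow T$, and put $\delta_n=t_n-t_{n-1}$. Let $p_n=1$ if $\beta=1$. Otherwise choose $p_n\in[1,\beta)$ increasing to $\beta$. Choose sets $\Lambda_n$ whose parameters satisfy
$$\delta_nm_n(|a_n|/m_n)^{p_n}\ge n. \tag{5.3}$$
In particular, $\delta_nm_n\ge n$.

Define $L$ on $[0,T)$ by $L=0$ on $[0,T_0]$ and
$$dL_t=a_n\,dW_t-\tilde N(dt,\Lambda_n),\qquad t_{n-1}<t\le t_n .$$
The choice of $a_n$ gives $\langle M^0,L\rangle=0$. All jumps of $L$ equal $-1$. Almost surely there are infinitely many of them, and they accumulate only at $T$.

**Step 2: the bits.** Set $S_0=T_0$. Given $S_{i-1}$, let $q^i$ be the process $\frac12\mathcal E(L-L^{S_{i-1}})$, stopped at the first time $S_i$ at which it reaches $\{0,1\}$. This process is continuous until the next jump of $L$, which sends it to zero. So $S_i<T$, and $q^i$ is a martingale with values in $[0,1]$.

We call $(S_{i-1},S_i]$ the $i$-th *trial*, with outcome $\xi_i=q^i_{S_i}$. Since $P(\xi_i=1\mid\mathcal F_{S_{i-1}})=1/2$, the bits $(\xi_i)_{i>n}$ are independent, fair, and independent of $\mathcal F_{S_n}$. Each outcome zero uses a jump of $L$, and there are infinitely many such outcomes. Hence $S_i\uparrow T$.

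The variable $U=\sum_i2^{-i}\xi_i$ is uniform, $\mathcal F_T$-measurable and independent of $\mathcal F_{T_0}$. Let $\mathbb K$ be the usual augmentation of $\mathcal F_t\vee\sigma(U)$.

The conditional probability of $(\xi_1,\dots,\xi_n)=e$ given $\mathcal F_t$ is $\prod_{i\le n}(q_t^i)^{e_i}(1-q_t^i)^{1-e_i}$. Let $M$ be a square-integrable martingale. Girsanov's theorem on each of these events shows that
$$M^{S_n}-\sum_{i\le n}\Big(\frac{\xi_i}{q^i_-}-\frac{1-\xi_i}{1-q^i_-}\Big)\cdot\langle M,q^i\rangle \tag{5.4}$$
is a local martingale in $\mathbb F\vee\sigma(\xi_1,\dots,\xi_n)$, with $0/0=0$. The remaining bits are independent of $\mathcal F_{S_n}$, so (5.4) is also a $\mathbb K$-local martingale.

For $M=M^0$ all the brackets vanish. Since $\sup_t|M^0_t|$ is square integrable and $M^0$ has no jump at $T$, we may let $n\to\infty$. Thus $M^0$ is a $\mathbb K$-martingale on $[0,T]$.

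For $M=W$ we obtain $W=W'+\Gamma'$, where $W'$ is a $\mathbb K$-Brownian motion. This holds first on $[0,T)$, and then on $[0,T]$ by continuity. Moreover,
$$d\Gamma'_t=a_n\,dt\quad\text{on }(t_{n-1},t_n]\cap(S_{i-1},S_i]\quad\text{whenever }\xi_i=1. \tag{5.5}$$

**Step 3: the variation of $\Gamma'$.** Fix $n\ge2$ and drop it from $a_n$, $m_n$ and $\delta_n$. Consider the first $k=\lfloor\delta m/2\rfloor$ trials that start at or after $t_{n-1}$.

To estimate probabilities, extend the noises beyond $T$ and use $(a_n,\Lambda_n)$ at all times after $t_{n-1}$. This changes nothing up to $t_n$. By the strong Markov property, it makes these trials independent and identically distributed. Every jump of $L$ ends a trial, so the $k$ trials are completed by the $(k+1)$-th jump after $t_{n-1}$. The number of jumps in $(t_{n-1},t_n]$ is Poisson with mean $\delta m\ge n$. Hence the $k$ trials are completed by $t_n$ with probability tending to one.

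Call a trial *good* if its outcome is one and it lasts at least $1/(16m)$. Between jumps,
$$d\log q^i=a\,dW+(m-a^2/2)\,dt .$$
If the outcome is one after a shorter time, the increment of $aW$ must therefore exceed $\log2-1/16>1/2$ within time $1/(16m)$. By Kolmogorov's inequality, this has probability at most $4a^2/(16m)\le1/4$. So a trial is good with probability at least $1/4$.

By Chebyshev's inequality, with probability tending to one there are at least $k/8$ good trials inside $[t_{n-1},t_n]$. By (5.5), $\Gamma'$ moves by at least $|a|/(16m)$ over each of them. For $1\le p\le p_n$, the sum of the $p$-th powers of these increments is at least
$$\frac k8\Big(\frac{|a|}{16m}\Big)^p\ge2^{-13}\,\delta m\Big(\frac{|a|}m\Big)^{p_n}\ge2^{-13}n .$$
Thus $\Gamma'$ almost surely has infinite $p$-variation for $p=1$ and for $1<p<\beta$.

**Step 4: the default time and the optimal portfolio.** Let $\tau=-\lambda^{-1}\log U$ if this is at most $T_0$, and $\tau=\infty$ otherwise. Then $\mathbb G\subset\mathbb K$. The time $\tau$ is independent of $\mathcal F_{T_0}$ and has constant hazard rate $\lambda$ on $[0,T_0]$. This proves (a). It also shows that $W$ and $\tilde N$ keep their martingale properties in $\mathbb G$ on $[0,T_0]$.

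By (5.2),
$$M^*:=X-\pi^*\cdot[X]^c-\sum_{s\le\cdot}\frac{\pi^*_s(\Delta X_s)^2}{1+\pi^*_s\Delta X_s}
=\sigma W+\frac{\theta}{1+\pi^*\theta}*\tilde N+\frac{\kappa}{1+\pi_1\kappa}\tilde H .$$
On $[0,T_0]$ this is a $\mathbb G$-martingale. After $T_0$ its increments are those of $M^0$, which is a $\mathbb G$-adapted $\mathbb K$-martingale. So $M^*$ is a square-integrable $\mathbb G$-martingale, and $X$ is a $\mathbb G$-semimartingale.

For $\pi\in\mathcal A(\mathbb G)$, Yor's formula gives
$$V^\pi/V^{\pi^*}=\mathcal E\big((\pi-\pi^*)\cdot M^*\big).$$
This is a positive $\sigma$-martingale, hence a supermartingale. Finally, $|\log V_T^{\pi^*}|$ is bounded by $|\pi^*\cdot M^*_T|$ plus a constant multiple of $[X]_T$, so it is integrable. This proves (b).

**Step 5: proof of (c).** By (5.4), the process $\theta*\tilde N$ stopped at $S_n$ is a $\mathbb K$-semimartingale. Its quadratic variation is purely discontinuous, so it has no continuous martingale part. Hence the continuous martingale part of $X$ in $\mathbb K$ is $\sigma W'$.

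On $\{\tau<\infty\}\in\mathcal G_{T_0}$, the variable $U$ is a function of $\tau$. So $\mathbb G$ and $\mathbb K$ coincide on this event from time $T_0$ on. Both $\Gamma$ and $\Gamma'$ vanish on $[0,T_0]$. It follows that $\Gamma=\Gamma'$ on $\{\tau<\infty\}$, and Step 3 gives the assertion on the $p$-variation.

If one of $W$ and $\theta*\tilde N$ were a $\mathbb G$-semimartingale, both would be, since $X$ is. The second would have no continuous martingale part, so $\hat W$ would be the martingale part of $W$. Then $\Gamma$ would have finite variation, which is a contradiction. ∎

**Remark 5.4.** In [18] wealth is defined through forward integrals. In our example both noises are $\mathbb K$-semimartingales on $[0,t]$ for each $t<T$. On these intervals the forward integrals are Itô integrals, as recalled in the appendices of [18]. Provided that a forward integral over $[0,T]$ is the limit of those over $[0,t]$, the wealth of [18] is our $V^\pi$, and $\pi^*$ is optimal in that sense too. This proviso holds under the usual definition by uniform convergence in probability.

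If $\theta$ takes both signs, then portfolios are uniformly bounded. For logarithmic utility, the families in Assumption 4.1 of [18] are then dominated by a constant multiple of $(1+|\phi\cdot X_T|+[X]_T)^2$, where $\phi$ is the bounded perturbation. This variable is integrable, so that assumption holds as well.

Proposition 4.7 and Corollary 4.8 of [18] therefore need a further hypothesis. Their argument shows that a sum of two forward integrals is a semimartingale, and then separates the two terms. By Corollary 5.1, with non-degenerate volatility this separation is valid for all enlargements exactly when the jump term has finite variation.

## 6. Conclusion

The good behaviour of a price in a larger filtration protects its stochastic integrals and the processes of finite variation, and nothing else. We have identified the admissible integrands when the price remains a semimartingale, a viable market, or a local martingale.

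In particular, the Lévy–Itô decomposition need not survive an enlargement in which the optimal portfolio exists. In the Lévy model of Section 5, what survives is a decomposition of $W$ into a Brownian motion and a continuous process. The $p$-variation threshold of the latter is at most the Blumenthal–Getoor index when that index is below two, and the index is attained.

The general theorem uses randomized enlargements. We have removed the randomization only in the example of Theorem 5.3, and we do not know whether this can always be done.

## Appendix A. A selection lemma

**Lemma A.1.** *Let $A$ be a predictable increasing process with $A_0=0$ and $A_T\le1$. Let $g^1\ge g^2\ge\cdots$ be predictable processes with values in $[0,\infty]$ that are finite on $\{\Delta A>0\}$. Then one of the following holds.*

*(i) There is a locally bounded predictable $\mathbb N$-valued $K$ with $\int_0^Tg^K\,dA<\infty$ a.s.*

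*(ii) There are a predictable $\mathbb N$-valued $K$ and a finite predictable $w$ such that*
$$0\le w\le g^K,\qquad\int_0^T2^{-K}w\,dA\le2,\qquad P\Big(\int_0^Tw\,dA=\infty\Big)>0 .$$

*Proof.* Let $G=\{\int_0^Tg^k\,dA=\infty\text{ for all }k\}$.

Suppose first that $P(G)=0$. Put $R_0=0$ and $R_k=\inf\{t:\int_0^tg^k\,dA\ge k\}$, with $\inf\emptyset=\infty$. These stopping times increase, and almost surely they are infinite for large $k$. Let $K_0=1$ and $K=k$ on $]\!]R_{k-1},R_k]\!]$. The integral of $g^k$ over this interval is at most $k$ plus the contribution of a possible atom of $A$ at $R_k$. That contribution is finite, so (i) holds.

Now suppose that $P(G)>0$, and let $D=\{g^k=\infty\text{ for all }k\}$.

If $D$ is not $P\otimes A$-null, then $C=1_D\cdot A$ is continuous and $P(C_T>0)>0$. Take $w=1_{D\cap\{C>0\}}/C$, and let $K$ be the least positive integer with $2^K\ge w$. On $\{C_T>0\}$,
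$$\int_0^Tw\,dA=\int_0^{C_T}\frac{dx}x=\infty .$$
The other conditions in (ii) are immediate.

If $D$ is null, choose constants $m_k$ such that
$$P\Big(\int_0^T(g^k\wedge m_k)\,dA\ge k\Big)\ge P(G)/2 .$$
The predictable increasing process $C^k=k\wedge\big((g^k\wedge m_k)\cdot A\big)$ equals $w^k\cdot A$ for a predictable $w^k$ with $0\le w^k\le g^k\wedge m_k$.

Outside $D$ we have $\sup_kw^k<\infty$. There, let $K$ be the least index with $w^K\ge\frac12\sup_kw^k$, and put $w=w^K$. On $D$, put $K=1$ and $w=0$. Then
$$\int_0^T2^{-K}w\,dA\le\sum_{k\ge1}k2^{-k}=2,\qquad\int_0^Tw\,dA\ge\tfrac12\sup_kC^k_T .$$
The last supremum is infinite on the event $\limsup_k\{C^k_T=k\}$, which has probability at least $P(G)/2$. ∎
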